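# COST APPROXIMATION: SHARP LIMITS ON OVERRELAXATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** The relaxation rule of the cost approximation algorithm never goes beyond the unit step. This paper determines how far that limit can be raised in the basic case where the objective is convex and is kept whole in the subproblem, the step length is constant, and the dimension is arbitrary. For iteration dependent mappings with monotonicity modulus $m$ and Lipschitz modulus $M$, the critical step length is exactly $1+m/M$. For iteration dependent gradient mappings it is $1+2\sqrt{mM}/(m+M)$. For one fixed matrix with asymmetry angle $\theta>0$, the classical limit 2 is never attained, but the loss is exponentially small: for $\theta\le\pi/4$ it is, up to absolute constant factors, $\tan\theta\,\exp(-\frac{\pi^2}{8}\cot\theta)$. Exact values are found for $\theta=\pi/3$ and for $\tan\theta\ge8$. The counterexamples are attracting cycles for smooth, strongly convex functions. Sufficient conditions are also given for objectives with a linearized smooth term.

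**Key words.** cost approximation, overrelaxation, asymmetric preconditioning, proximal point algorithm, Zames–Falb multipliers, periodic orbits

**AMS subject classifications.** 90C30, 49M37, 65K05

## 1. Introduction.

Suppose that $u:\Re^n\mapsto\Re\cup\{+\infty\}$ is closed, proper, and convex, and that $f:\Re^n\mapsto\Re$ has a Lipschitz continuous gradient with modulus $L\ge0$. We study the problem

$$\text{[NDP]}\qquad \min_{x\in\Re^n}T(x):=f(x)+u(x),$$

where $T$ is assumed to be bounded from below. Its set of stationary points is $\Omega:=\{x\mid 0\in\nabla f(x)+\partial u(x)\}$.

The cost approximation (CA) algorithm of Patriksson [Pat98] replaces $\nabla f$ by a monotone mapping $\Phi^t$, solves the resulting subproblem, and moves toward its solution. The mappings may change at every iteration, and they need not be gradients. Suppose that they are strongly monotone with modulus $m$ and Lipschitz continuous with modulus $M$. Then [Pat98, Def. 3.6 and Thm. 4.4] validates constant step lengths $\ell$ with $0<\ell\le1$ and $\ell<2m/L$ (Rule R). The second restriction reflects the curvature of $f$. The first remains even when $f\equiv0$.

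For one fixed symmetric matrix the first restriction is known to be too cautious. The proximal point algorithm converges for all $\ell\in(0,2)$ [EcB92], and forward–backward splitting with parameter $\gamma$ and convex $f$ converges for $\ell<2-\gamma L/2$ when $\gamma L<2$; see the survey [CKCH23]. These results rest on Fejér monotonicity in a fixed norm, which is lost when the mapping varies or is asymmetric. Accordingly, the variable metric analyses in [CoV14, Sal17] keep $\ell\le1$, and the methods with asymmetric kernels in [LaP17, Gis21] permit longer steps after correcting the direction.

We ask how long a step can be taken along the uncorrected CA direction. For $f\equiv0$ and unrestricted dimension, the critical step lengths (Definition 2.1) are as follows.

| Mappings with moduli $m$ and $M$ | Critical step length |
|---|---|
| iteration dependent | $1+m/M$ |
| iteration dependent gradients | $1+2\sqrt{mM}/(m+M)$ |
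| one fixed matrix | $\ell^*(\theta)$, where $\cos\theta=m/M$ |

The main result (Theorem 4.2) is that, for $0<\theta\le\pi/4$,

$$10^{-3}\Delta(\theta)\le 2-\ell^*(\theta)\le500\,\Delta(\theta),\qquad \Delta(\theta):=\tan\theta\,\exp\Big(-\frac{\pi^2}{8}\cot\theta\Big).\tag{1}$$

Thus any asymmetry shortens the classical interval $(0,2)$. For small $\theta$, a fixed matrix loses an amount that is smaller than every power of $\theta$, whereas varying mappings lose $1-\cos\theta\approx\theta^2/2$. Neither loss occurs for quadratic $u$ (Remark 3.2).

The analysis of fixed matrices uses the stability multipliers of O'Shea, Zames, and Falb [OsY67, ZaF68], which were applied to optimization algorithms in [LRP16]. The duality between such multipliers and periodic orbits is also known [SeC21, ZCH22, KhS22]. Our contribution on this side is an explicit multiplier and an explicit cycle that match as $\theta\to0$.

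## 2. The overrelaxed cost approximation algorithm.

**2.1. The iteration.** Each $\Phi^t:\Re^n\mapsto\Re^n$ is strongly monotone and Lipschitz continuous, with moduli $m$ and $M$ that do not depend on $t$. Given $x^t$, let $y^t$ be the unique solution to

$$\Phi^t(y)+\partial u(y)+\nabla f(x^t)-\Phi^t(x^t)\ni0,\tag{2}$$

and put

$$d^t:=y^t-x^t,\qquad x^{t+1}:=x^t+\ell d^t.\tag{3}$$

When $\ell>1$ the point $x^{t+1}$ may leave $\operatorname{dom}u$. This is why, unlike [Pat98], we take $f$ and $\Phi^t$ to be defined everywhere. All the cycles constructed below have $\operatorname{dom}u=\Re^n$, so infeasibility plays no part in them.

**2.2. Critical step lengths.** Let $B$ be a real matrix whose symmetric part $S$ is positive definite, and let $m_B$ be the least eigenvalue of $S$. The *asymmetry angle* of $B$ is

$$\theta_B:=\arctan\|S^{-1/2}(B-S)S^{-1/2}\|=\max_{v\in\mathbb C^n\setminus\{0\}}|\arg v^*Bv|.$$

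We consider three classes of sequences $\{\Phi^t\}$, each taken over all dimensions:

- $\mathcal V(m,M)$ consists of all sequences with moduli $m$ and $M$;
- $\mathcal G(m,M)$ consists of those in which every $\Phi^t$ is a gradient;
- $\mathcal A(\theta)$ consists of the constant sequences $\Phi^t(x)=Bx$ with $\theta_B\le\theta$.

DEFINITION 2.1 (safe, cyclic, and critical step lengths). *Fix a class, and let $f\equiv0$.*

(a) *The step length $\ell$ is* safe *if $\sum_t\|d^t\|^2<\infty$ for every member of the class, every $u$, and every $x^0$.*

(b) *It is* cyclic *if, for some member of the class and some strongly convex $u\in C^\infty(\Re^n)$ with Lipschitz continuous gradient, the iteration has a periodic orbit that avoids the minimizer and attracts an open set of starting points.*

(c) *The* critical step length *is the supremum of those $\lambda\ge1$ for which every $\ell\in[1,\lambda)$ is safe. For $\mathcal A(\theta)$ it is denoted by $\ell^*(\theta)$.*

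A cyclic step length is not safe. No $\ell\ge2$ is safe either, as is seen by taking $u$ to be the indicator function of $\{0\}$.

*Remark* 2.1. A matrix with moduli $m$ and $M$ has $\cos\theta_B\ge m/M$. Conversely, the change of variables $x\mapsto S^{1/2}x$ turns $B$ into a matrix with moduli $1$ and $1/\cos\theta_B$. Hence $\ell^*(\arccos(m/M))$ is also the critical step length for fixed matrices with moduli $m$ and $M$. □

**2.3. Conventions.** From now on $1\le\ell<2$, and

$$a:=\ell-1,\qquad\varepsilon:=2-\ell.$$

By (3),

$$y^t-y^{t-1}=d^t+a\,d^{t-1}.\tag{4}$$

The transfer function from $\{d^t\}$ to $\{y^t\}$ is therefore

$$G(\omega):=\frac{1+ae^{-i\omega}}{1-e^{-i\omega}}=\frac{\varepsilon-i\ell\cot(\omega/2)}{2}.$$

For $\omega\in(0,\pi)$ we have

$$\arg G(\omega)=\eta(\omega)-\frac\pi2,\qquad\eta(\omega):=\arctan\Big(\frac\varepsilon\ell\tan\frac\omega2\Big).\tag{5}$$

Section 3 develops criteria for safety and for cycling. Section 4 determines the critical step lengths, and section 5 relates them to earlier results.

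## 3. Preliminaries.

**3.1. Descent properties.** We first record what square summability gives.

LEMMA 3.1 (consequences of square summability). *If $\sum_t\|d^t\|^2<\infty$, then all accumulation points of $\{x^t\}$ lie in $\Omega$. If, in addition, $T$ is convex and $\Omega$ is nonempty and bounded, then $\operatorname{dist}(x^t,\Omega)\to0$.*

*Proof.* By (2),

$$\xi^t:=[\nabla f-\Phi^t](y^t)-[\nabla f-\Phi^t](x^t)\in\nabla f(y^t)+\partial u(y^t).\tag{6}$$

Since $\|\xi^t\|\le(L+M)\|d^t\|\to0$, the closedness of the graph of $\partial u$ gives the first claim. Under the additional assumptions $T$ grows at least linearly, while $T(y^t)\le T(x^*)+\|\xi^t\|\,\|y^t-x^*\|$ for $x^*\in\Omega$. So $\{y^t\}$ and $\{x^t\}$ are bounded, and the second claim follows. □

When $\ell>1$, the values $T(x^t)$ need not decrease. We use instead a variant of the forward–backward envelope [PaB13].

LEMMA 3.2 (descent beyond the unit step). *Let $\nu\in[0,L]$ be such that $f+\frac\nu2\|\cdot\|^2$ is convex, and put $\Lambda:=(L+\nu a^2)/2$. Then $\sum_t\|d^t\|^2<\infty$ in each of the following cases:*

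(a) $aM+\Lambda<m$;

(b) *every $\Phi^t$ is a gradient, and $a^2(m+M)/4+\Lambda<mM/(m+M)$.*

*Proof.* Put $T_t(y):=u(y)+f(x^t)+\nabla f(x^t)^{\mathrm T}(y-x^t)$, $E_t:=T_t(y^t)$, and $v^t:=\Phi^t(y^t)-\Phi^t(x^t)$. By (2), $-v^t\in\partial T_t(y^t)$, so (4) gives

$$T_t(y^{t-1})-E_t\ge(v^t)^{\mathrm T}(d^t+ad^{t-1}).$$

The function $g(s):=f(x^{t-1}+sd^{t-1})$ satisfies $-\nu\|d^{t-1}\|^2\le g''\le L\|d^{t-1}\|^2$ almost everywhere. Hence

$$T_t(y^{t-1})-E_{t-1}=g(\ell)+(1-\ell)g'(\ell)-g(0)-g'(0)=\int_0^\ell(1-s)g''(s)\,ds\le\Lambda\|d^{t-1}\|^2.$$

Subtracting, we obtain

$$E_{t-1}-E_t\ge(v^t)^{\mathrm T}d^t-a\|v^t\|\,\|d^{t-1}\|-\Lambda\|d^{t-1}\|^2\ge c_1\|d^t\|^2-c_2\|d^{t-1}\|^2.$$

In case (a) the last inequality holds with $c_1:=m-aM/2$ and $c_2:=aM/2+\Lambda$. In case (b) it holds with $c_1:=mM/(m+M)$ and $c_2:=a^2(m+M)/4+\Lambda$. This follows from Young's inequality and the standard bound for gradients [Nes04, Thm. 2.1.12],

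$$(m+M)(v^t)^{\mathrm T}d^t\ge mM\|d^t\|^2+\|v^t\|^2.$$

In both cases $c_1>c_2\ge L/2$. The quantity $E_t+c_2\|d^t\|^2$ therefore decreases by at least $(c_1-c_2)\|d^t\|^2$ at iteration $t$, and it is at least $T(y^t)\ge\inf T$. □

**3.2. A frequency criterion.** The proof above compares $y^t$ with $y^{t-1}$ only. For a fixed matrix, it pays to compare $y^t$ with many past and future points.

A *multiplier* is a sequence $h_k\ge0$, $k\in\mathbb Z\setminus\{0\}$, with $\sum|k|h_k<\infty$. We associate with it the functions

$$H(\omega):=\sum_kh_k(1-e^{-ik\omega}),\qquad P(\omega):=H(\omega)G(\omega).$$

The function $P$ extends continuously to $\omega=0$, with $P(0)=\ell\sum kh_k$.

LEMMA 3.3 (a criterion for safety). *Suppose that some multiplier satisfies*

$$\operatorname{Re}P(\omega)>\tan\theta\,|\operatorname{Im}P(\omega)|\qquad\forall\omega\in[0,\pi].\tag{7}$$

*Then $\ell$ is safe for $\mathcal A(\theta)$. More generally, there is a $\kappa=\kappa(\theta,\ell)>0$ such that $\sum_t\|d^t\|^2<\infty$ whenever $T$ is convex and, for some $B$ with $\theta_B\le\theta$, every $\Phi^t-\nabla f-B$ is Lipschitz continuous with modulus at most $\kappa m_B$.*

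*Proof.* The series for $P$ converges uniformly, so we may assume that $h_k=0$ for $|k|>R$. Then $P(\omega)=\sum_{|j|\le R}p_je^{-ij\omega}$ with real $p_j$. Put

$$c:=\min_\omega\,(\operatorname{Re}P-\tan\theta\,|\operatorname{Im}P|)>0,\qquad\kappa:=\frac{c}{2\max|P|}.$$

After the change of variables in Remark 2.1, $B=I+Z$ with $Z$ skew-symmetric and $\|Z\|\le\tan\theta$.

For $s\in[0,1]$, an *$s$-orbit* is a sequence $(x^t,y^t,\xi^t)_{t\ge0}$ that satisfies (3) and

$$\xi^t\in\partial T(y^t),\qquad\|\xi^t+(I+sZ)d^t\|\le\kappa\|d^t\|.$$

It is *exact* if $\xi^t=-(I+sZ)d^t$ for all $t$. By (6), the algorithm generates a $1$-orbit.

*An a priori bound.* Consider an $s$-orbit for which $\{d^t\}$ is known to be square summable. Set $d^t:=0$ for $t<0$, and $z^t:=\sum_jp_jd^{t-j}$. By (4), $z^t=\sum_kh_k(y^t-y^{t-k})$ for $t\ge R$. Convexity then gives

$$-\sum_{t=R}^N(\xi^t)^{\mathrm T}z^t\le\sum_{t=R}^N\sum_kh_k\,[T(y^{t-k})-T(y^t)]=\Gamma_R-\Gamma_{N+1}.$$

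Here $\Gamma_t$ is a linear combination of $T(y^{t-R}),\dots,T(y^{t+R-1})$. Its coefficients do not depend on $t$, and their sum is $\bar k:=\sum kh_k$, which is positive by (7) at $\omega=0$. Moreover,

$$|T(y^{t+1})-T(y^t)|\le\max\{\|\xi^t\|,\|\xi^{t+1}\|\}\,\|y^{t+1}-y^t\|\to0.$$

Hence $\liminf_N\Gamma_{N+1}\ge\bar k\inf T$. Adding the terms with $t<R$, we find that

$$-\sum_{t\ge0}(\xi^t)^{\mathrm T}z^t\le C,$$

where $C$ depends on the orbit only through its terms with $t\le2R$.

For complex $v$ we have $v^*(I+sZ)v=(1+i\tau)\|v\|^2$ with $|\tau|\le\tan\theta$. Parseval's identity therefore yields $\sum_t(z^t)^{\mathrm T}(I+sZ)d^t\ge c\sum_t\|d^t\|^2$. Replacing $(I+sZ)d^t$ by $-\xi^t$ changes this sum by at most $\kappa\max|P|\sum_t\|d^t\|^2$. Consequently,

$$\sum_t\|d^t\|^2\le2C/c.\tag{8}$$

*Continuation.* We remove the summability assumption by the homotopy argument of [MeR97]. Call $s$ *good* if all exact $s$-orbits are square summable. Lemma 3.2(a), applied to the function $T$ with no linearized term and $m=M=1$, shows that $0$ is good.

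Let $s$ be good, and take any $s$-orbit. For $N\ge2R$, keep its terms with $t\le N$ and continue it exactly. This is possible because $I+sZ+\partial T$ is maximal and strongly monotone. The result is a square summable $s$-orbit with the same constant $C$, so (8) bounds $\sum_{t\le N}\|d^t\|^2$ independently of $N$. Thus every $s$-orbit is square summable.

An exact $s'$-orbit is an $s$-orbit when $|s-s'|\tan\theta\le\kappa$, so every such $s'$ is good. In finitely many steps we reach $s=1$, and then every $1$-orbit is square summable. □

*Remark* 3.1. If $h_1=1$ is the only nonzero weight, then $P=1+ae^{-i\omega}$ and $|\arg P|\le\arcsin a$. So (7) holds whenever $a<\cos\theta$. □

**3.3. Construction of cycles.** The next lemma follows a familiar pattern of interpolation and smoothing; compare [GTD23].

LEMMA 3.4 (interpolation of a cycle). *Let $\bar y^t$, $\bar d^t$, and positive definite matrices $B_t$ be periodic in $t\in\mathbb Z$ with period $K\ge2$. Suppose that (4) holds for $\bar y^t$ and $\bar d^t$, and that $\xi^t:=-B_t\bar d^t$ satisfies*

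$$(\xi^t)^{\mathrm T}(\bar y^t-\bar y^{t-k})>0\qquad\forall t,\quad k=1,\dots,K-1.\tag{9}$$

*Then $\ell$ is cyclic for any class containing the sequence $\Phi^t(x)=B_tx$.*

*Proof.* For $\mu>0$ let

$$u_0(y):=\max_s\Big\{(\xi^s)^{\mathrm T}(y-\bar y^s)+\frac\mu2\|y-\bar y^s\|^2\Big\}=\frac\mu2\|y\|^2+g(y),$$

where $g$ is convex and polyhedral. If $\mu$ is small, (9) shows that only the term $s=t$ is active near $\bar y^t$. Obtain $u$ by convolving $g$ with an even, smooth probability density of small support. Then $u$ has the regularity required in Definition 2.1(b), and $\nabla u(y)=\xi^t+\mu(y-\bar y^t)$ near $\bar y^t$.

It follows from (4) that $\bar x^t:=\bar y^t-\bar d^t$ is an orbit. It avoids the minimizer, since $\bar d^t\ne0$. For $x^t$ near $\bar x^t$, write $x^t-\bar x^t=(B_t+\mu I)v$. Solving (2) gives $x^{t+1}-\bar x^{t+1}=(B_t-a\mu I)v$, and so

$$\|x^{t+1}-\bar x^{t+1}\|^2-\|x^t-\bar x^t\|^2=-2\ell\mu\,v^{\mathrm T}B_tv-\mu^2(1-a^2)\|v\|^2.$$

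Each step is thus a strict contraction near the orbit. □

*Remark* 3.2. Such cycles cannot be found by linear analysis. If $f\equiv0$ and $u$ is quadratic with Hessian $A$, then

$$u(x^{t+1})-u(x^t)=-\ell\,[\Phi^t(y^t)-\Phi^t(x^t)]^{\mathrm T}d^t-\tfrac12\ell(2-\ell)(d^t)^{\mathrm T}Ad^t\le-\ell m\|d^t\|^2$$

for every $\ell\in(0,2]$, whatever the value of $M$. □

LEMMA 3.5 (a criterion for cycling). *Let $0<\theta<\pi/2$, $\psi:=\theta-\eta$, and*

$$F_k(\omega):=\tan\psi(\omega)\,(1-\cos k\omega)-\sin k\omega.$$

*Then $\ell$ is cyclic for $\mathcal A(\theta)$ in each of the following cases.*

(a) *For some $K\ge3$ there are multiples $\omega_1,\dots,\omega_J\in(0,\pi)$ of $2\pi/K$ and weights $\sigma_j\ge0$ with $\sum_j\sigma_jF_k(\omega_j)>0$ for $k=1,\dots,K-1$. The cycle then has period $K$ and lies in $\Re^{2J}$.*

(b) *There is an integrable $\sigma\ge0$ on $(0,\pi)$ with $\inf_{k\in\mathbb Z\setminus\{0\}}\int_0^\pi\sigma F_k\,d\omega>0$.*

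*Proof.* (a) Identify $\Re^{2J}$ with $\mathbb C^J$, and let $B$ be multiplication by $e^{i\theta}$, so that $\theta_B=\theta$. Since $|\psi|<\pi/2$, we may choose $c_j\ge0$ with $c_j^2|G(\omega_j)|\cos\psi(\omega_j)=\sigma_j$. Put

$$\bar d^t_j:=c_je^{i\omega_jt},\qquad\bar y^t_j:=G(\omega_j)\bar d^t_j.$$

Then (4) holds. By (5), the left-hand side of (9) equals

$$-\sum_jc_j^2\operatorname{Re}\big[e^{-i\theta}G(\omega_j)(1-e^{-ik\omega_j})\big]=\sum_j\sigma_jF_k(\omega_j).$$

Lemma 3.4 applies.

(b) The functions $F_k$ are uniformly bounded. By approximation in $L^1$, we may therefore take $\sigma$ to be smooth with compact support in $(0,\pi)$. The numbers

$$c(k):=\int_0^\pi\sigma\,(\tan\psi\cos k\omega+\sin k\omega)\,d\omega$$

are then absolutely summable, and $\int\sigma F_k\,d\omega=c(0)-c(k)$. Let $\omega_j:=2\pi j/K$ and $\sigma_j:=(2\pi/K)\sigma(\omega_j)$ for $0<j<K/2$. Poisson summation gives

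$$\sum_j\sigma_jF_k(\omega_j)=\sum_{q\in\mathbb Z}[c(qK)-c(k+qK)].$$

For $0<|k|\le K/2$, this differs from $c(0)-c(k)$ by at most $2\sum_{|j|\ge K/2}|c(j)|$. The left-hand side is $K$-periodic in $k$, so (a) applies for large $K$. □

**3.4. Two kernels.** Both criteria become convolution inequalities in the variable

$$w:=\log\tan(\omega/2)\in\Re,\qquad dw=d\omega/\sin\omega.$$

We use two even probability densities and their distribution functions:

$$q_1(w):=\frac{\operatorname{sech}w}{\pi},\quad Q_1(w):=\frac2\pi\arctan e^w,\qquad q_2(w):=\frac{\operatorname{sech}^2w}{2},\quad Q_2(w):=\frac1{1+e^{-2w}}.$$

For $v\in\Re$, put $r=r(v):=-\tanh(v/2)$.

LEMMA 3.6 (properties of the kernels).

(a) $\displaystyle\sum_{k\ge1}\tfrac12(1-r^2)r^{k-1}(1-e^{-ik\omega})=Q_2(w-v)+i\frac\pi2q_1(w-v)$.

(b) *For $k\ge1$,*

$$\int\cos k\omega\;q_1(w-v)\,dw=r^k,\qquad\int\sin k\omega\;q_2(w-v)\,dw=-\frac\pi2\frac{d}{dv}r^k.$$

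(c) *If $g$ has bounded variation on $\Re$, then $|g*q_1-g*q_2|\le2\,|dg|*q_1$.*

*Proof.* (a) With $z:=e^{-i\omega}$, the sum is $(1+r)(1-z)/[2(1-rz)]$. Since $(1-z)/(1+z)=ie^w$ and $(1-r)/(1+r)=e^v$, it equals $ie^w/(e^v+ie^w)$, which is the right-hand side.

(b) The imaginary part of (a) gives the Poisson kernel,

$$q_1(w-v)\,dw=\frac1\pi\,\frac{1-r^2}{1-2r\cos\omega+r^2}\,d\omega,$$

and hence the first formula. Differentiating the real part of (a) gives

$$q_2(w-v)\,dw=\sum_{k\ge1}\tfrac12(1-r^2)kr^{k-1}\sin k\omega\,d\omega.$$

The second formula follows, since $r'=-(1-r^2)/2$.

(c) For $w\le0$, both $Q_1(w)\le\frac2\pi e^w$ and $Q_2(w)=\frac12e^w\operatorname{sech}w$ lie in $[0,2q_1(w)]$. As $Q_1-Q_2$ is odd, $|Q_1-Q_2|\le2q_1$ everywhere. Finally, $g*(q_1-q_2)=dg*(Q_1-Q_2)$. □

## 4. Convergence results and counterexamples.

**4.1. Iteration dependent mappings.**

THEOREM 4.1 (critical step lengths for varying mappings). *The critical step lengths of $\mathcal V(m,M)$ and $\mathcal G(m,M)$ are, respectively,*

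$$1+\frac mM\qquad\text{and}\qquad1+\frac{2\sqrt{mM}}{m+M}.$$

*Every $\ell$ strictly between the critical step length and $2$ is cyclic, with linear mappings $\Phi^t$ that are periodic in $t$.*

*Proof.* Lemma 3.2 with $L=0$ shows that all smaller $\ell\ge1$ are safe. It remains to construct the cycles.

In $\Re^K$, let $e_t$ be the unit vector with index $t$ modulo $K$, minus the mean of all $K$ unit vectors. For $\zeta>0$, put $c_0:=\zeta$ and $c_j:=(-a)^{j-1}$ for $j\ge1$. Define

$$\bar y^t-\bar y^{t-1}:=e_t,\qquad\bar d^t:=\sum_{j\ge0}(-a)^je_{t-j},\qquad p^t:=\sum_{j=0}^{K-1}c_je_{t-j},$$

with $\bar y^0:=0$. These sequences are $K$-periodic, and (4) holds. For $1\le k\le K-1$,

$$(p^t)^{\mathrm T}(\bar y^t-\bar y^{t-k})=C_k-\frac kKC_K,\qquad C_k:=\sum_{j<k}c_j=C-\frac{(-a)^{k-1}}{1+a},\tag{10}$$

where $C:=\zeta+1/(1+a)$.

We claim that (10) is positive for all these $k$ when $K$ is large. It is at least $(1-k/K)C-2a^{k-1}$. Fix $k_0$ with $2a^{k_0-1}<C/2$. This lower bound is then positive for $k_0\le k\le K/2$. For $k>K/2$ it is at least $C/K-2a^{K/2-1}$, which is positive for large $K$. For $k<k_0$ we have $C_k\ge\zeta$, while $kC_K/K\to0$. This proves the claim.

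As $K\to\infty$,

$$\|\bar d^t\|^2\to\frac1{1-a^2},\qquad\|p^t\|^2\to\zeta^2+\frac1{1-a^2},\qquad(p^t)^{\mathrm T}\bar d^t\to\zeta-\frac a{1-a^2}.$$

The angle $\alpha$ between $\bar d^t$ and $-p^t$ does not depend on $t$. By choosing $\zeta$ small and then $K$ large, we can make $\cos\alpha$ as close to $a$ as we wish. By Lemma 3.4, it now suffices to find admissible matrices $B_t$ that map $\bar d^t$ to a positive multiple of $-p^t$. We let $B_t$ equal $MI$ on the orthogonal complement of the plane spanned by $\bar d^t$ and $p^t$.

If $a>m/M$, arrange that $\cos\alpha>m/M$. On the plane, let $B_t$ be $M$ times the appropriate rotation through $\alpha$. Then $B_t$ has moduli $m$ and $M$.

If $a>2\sqrt{mM}/(m+M)$, arrange that $\cos\alpha$ also exceeds this number. The cosine of the angle between $v$ and $\operatorname{diag}(m,M)v$ is $1$ at $v=(1,0)$, and it is $2\sqrt{mM}/(m+M)$ at $v=(\sqrt M,\sqrt m)$. So the angle $\alpha$ occurs for some $v$, and on the plane we may take $B_t$ to be an orthogonal conjugate of $\operatorname{diag}(m,M)$. □

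**4.2. A fixed matrix with small asymmetry.**

THEOREM 4.2 (the exponentially small loss). *Let $0<\theta\le\pi/4$ and $1\le\ell<2$, and let $\Delta=\Delta(\theta)$ be as in (1).*

(a) *If $2-\ell\ge500\Delta$, then some multiplier satisfies (7), and so $\ell$ is safe for $\mathcal A(\theta)$.*

(b) *If $2-\ell\le10^{-3}\Delta$, then $\ell$ is cyclic for $\mathcal A(\theta)$.*

*In particular, (1) holds, and $\ell^*(\theta)<2$ for every $\theta\in(0,\pi/2)$.*

*Proof.* (a) Suppose first that $1\le\cot\theta\le7$. The function $1000\,xe^{-\pi^2x/8}$ decreases on $[1,7]$ and exceeds $1$ at $x=7$. Hence $\varepsilon\ge500\Delta>\frac12\tan^2\theta\ge1-\cos\theta$, and Remark 3.1 applies.

Now let $\cot\theta>7$, and put

$$\gamma:=\frac2\pi\tan\theta<0.091,\qquad V:=\frac\pi{4\gamma}=\frac{\pi^2}8\cot\theta>8.6,\qquad U:=V-4.$$

Let $b(v):=\sin(\gamma v+\pi/4)$. Then $b(-U)=\sin4\gamma\in[3\gamma,0.364]$.

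*The multiplier.* For $k\ge1$ define

$$h_k:=\int_{-U}^U\frac{\cos\gamma v}{\sqrt2}\,\frac{1-r^2}2\,r^{k-1}dv,\qquad h_{-k}:=-\int_{-U}^U\frac{\sin\gamma v}{\sqrt2}\,\frac{1-r^2}2\,r^{k-1}dv.$$

The function $r(v)$ is odd and has the sign of $-v$. Therefore $h_k>0=h_{-k}$ for odd $k$, and $h_{-k}>0=h_k$ for even $k$. The weights decay geometrically, so they form a multiplier.

At the end points, $P$ is real and positive:

$$P(0)=\frac\ell2\int_{-U}^Ub(v)e^{-v}dv,\qquad P(\pi)=\varepsilon\sum_{k\text{ odd}}h_k.$$

By (5), it remains to show that

$$\theta<\arg H+\eta<\pi-\theta\qquad\text{on }(0,\pi).\tag{11}$$

Let $\mathbf 1$ be the characteristic function of $[-U,U]$, and put $g(v):=\int_{-\infty}^vb'\mathbf 1$. Lemma 3.6(a) gives

$$\operatorname{Re}H=\frac1\gamma\,g*q_2>0,\qquad\operatorname{Im}H=\frac\pi2\,(b\mathbf 1)*q_1>0.$$

We have $|dg|\le\gamma\mathbf 1\,dv$. Also, $g=0$ to the left of $-U$, $g\le b-3\gamma$ on $[-U,U]$, and $g\le1$ to the right of $U$. With $\chi:=\mathbf 1*q_1$, Lemma 3.6(c) yields

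$$\gamma\operatorname{Re}H\le g*q_1+2\gamma\chi\le\frac2\pi\operatorname{Im}H-\gamma\chi+Q_1(w-U).$$

Since $\frac\pi2Q_1(w-U)\le e^{w-U}$, it follows that

$$\operatorname{Im}H\ge\tan\theta\,\operatorname{Re}H+\tan\theta\,\chi(w)-e^{w-U}.\tag{12}$$

*The range $w\le0$.* Here

$$\chi(w)\ge Q_1(w)-Q_1(w-U)\ge\tfrac12e^w-\tfrac2\pi e^{w-U}\ge\tfrac14e^w.$$

Moreover $e^{-U}\le\frac14\tan\theta$, because this is equivalent to $Ve^{4-V}\le\pi^2/32$, which holds for $V>8.6$. So (12) gives $\arg H\ge\theta$. Since $\arg H<\pi/2$ and $0<\eta\le\pi/4$, (11) follows.

*The range $w\ge0$.* The function $g$ is nonnegative and nondecreasing, and $g(0)>0.34$. Hence

$$\operatorname{Re}H>\frac1{6\gamma}>\frac\pi2\ge\operatorname{Im}H.$$

Thus $0<\arg H<\pi/4$. This gives the upper bound in (11), and also the lower bound when $\eta\ge\theta$. When $\eta<\theta$,

$$\tan\theta-\tan(\theta-\eta)\ge\tan\eta\ge\tfrac12\varepsilon e^w.$$

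Our hypothesis gives $\varepsilon\ge250\pi e^{-4}\gamma e^{-U}>12\gamma e^{-U}$. Therefore $[\tan\theta-\tan(\theta-\eta)]\operatorname{Re}H>e^{w-U}$, and (12) yields $\arg H>\theta-\eta$. This proves (11).

(b) This time define $\gamma$ and $V$ by

$$\frac1\gamma:=\frac\pi2\cot\theta+7,\qquad V:=\frac\pi{4\gamma}=\frac{\pi^2}8\cot\theta+\frac{7\pi}4.$$

Let $b(v):=\sin(\gamma v+\pi/4)$ on $[-V,V]$, and $b:=0$ elsewhere. Then $b$ increases from $0$ to $1$ on $[-V,V]$, and $\gamma b$ is a probability density. With $\delta_V$ denoting a unit point mass,

$$db=\gamma\,b(-v)\,dv-\delta_V.\tag{13}$$

We apply Lemma 3.5(b) to the measure $s(w)\,dw$, where $s:=b*q_2$.

*Notation.* Fix $k\ge1$, and put

$$\varrho:=\tanh(V/2),\qquad J_k:=\gamma\int b\,r^kdv,\qquad D_k:=1-J_k.$$

We have $|J_k|\le\varrho^k$. For odd $k$ we also have $J_k\le0$, since $b(v)\ge b(-v)$ for $v>0$. Considering the two parities separately, we obtain

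$$D_k\ge1-\varrho,\qquad1-(-1)^kJ_k\le D_k,\qquad1-(-\varrho)^k\le2D_k.\tag{14}$$

Write $\langle g\rangle:=\int g(w)(1-\cos k\omega)\,dw$. This is a positive functional, and Lemma 3.6(b) gives $\langle q_1(\cdot-v)\rangle=1-r(v)^k$. Note that $r(V)=-\varrho$.

*The sine term.* By Lemma 3.6(b) and (13),

$$\Big|\int s\sin k\omega\,dw\Big|=\frac\pi2\Big|\int r^k\,db\Big|=\frac\pi2\,|J_k-\varrho^k|\le\frac\pi2D_k.\tag{15}$$

*The cosine term.* We have $\langle b*q_1\rangle=D_k/\gamma$. Lemma 3.6(c), (13), and (14) then give

$$\langle s\rangle\ge\frac{D_k}\gamma-2\,[1-(-1)^kJ_k]-2\,[1-(-\varrho)^k]\ge\Big(\frac1\gamma-6\Big)D_k.\tag{16}$$

*The effect of $\eta$.* Since $\psi\le\theta$,

$$\tan\theta-\tan\psi=\tan\eta\,(1+\tan\theta\tan\psi)\le\frac{\varepsilon\,e^w}{\ell\cos^2\theta}.$$

Also, $e^ws(w)\le e^w[1-Q_2(w-V)]=\frac\pi2e^Vq_1(w-V)$. Hence, by (14),

$$\langle(\tan\theta-\tan\psi)s\rangle\le\frac{\pi\varepsilon e^V}{\ell\cos^2\theta}\,D_k.\tag{17}$$

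Combining (15)–(17) with the definition of $\gamma$, we obtain

$$\int sF_{\pm k}\,dw\ge\Big(\tan\theta-\frac{\pi\varepsilon e^V}{\ell\cos^2\theta}\Big)D_k.$$

The hypothesis gives $\varepsilon e^V\le10^{-3}e^{7\pi/4}\tan\theta<0.245\tan\theta$ and $\ell\cos^2\theta>0.99$. The right-hand side therefore exceeds $0.2(1-\varrho)\tan\theta$ for every $k\ge1$, and Lemma 3.5(b) applies.

The last statement of the theorem follows because $\ell^*$ is nonincreasing. □

*Remark* 4.1. The same sine arc appears in both parts of the proof. The reflection $v\mapsto-v$ exchanges the frequencies near $0$ with those near $\pi$, and the arc solves $b'(v)=\gamma b(-v)$ with $b(-V)=0$. This forces $2\gamma V=\pi/2$. Together with $\gamma\approx2\theta/\pi$, it explains the constant $\pi^2/8$. □

**4.3. A fixed matrix with large asymmetry.** For large angles, cycles in the plane can be extremal.

THEOREM 4.3 (planar cycles and exact values). *For $0<\theta<\pi/2$,*

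$$1+\cos\theta\le\ell^*(\theta)\le1+\min\Big\{\frac{\cos\theta}{\sin(\theta+\pi/6)},\ \cot\theta\Big\}.\tag{18}$$

*Every $\ell<2$ above the right-hand side is cyclic for $\mathcal A(\theta)$, with $n=2$ and period $3$ or $4$. Moreover, $\ell^*(\pi/3)=3/2$, and*

$$\ell^*(\theta)=1+\cot\theta\qquad\text{whenever }\tan\theta\ge8.$$

*Proof.* The lower bound is Remark 3.1.

For the upper bound, use Lemma 3.5(a) with the single frequency $\omega=2\pi/K$. Its condition is $\tan\psi>\cot(\pi k/K)$ for $1\le k<K$, that is, $\psi>\pi/2-\omega/2$. Since $\eta=\omega/2-\arg(1+ae^{i\omega})$, this is equivalent to

$$\cos\theta+a\cos(\theta+\omega)<0.$$

The choices $K=3$ and $K=4$ give (18). Its two sides agree at $\theta=\pi/3$.

Finally, let $0\le a<\cot\theta\le1/8$. Take $h_1:=1$ and $h_4:=h:=a^2/[2(1+a^2)]$, with all other weights zero. With $z:=e^{-i\omega}$,

$$P=(1+az)\,[1+h(1+z+z^2+z^3)],\qquad\operatorname{Re}P\ge1-a-4h(1+a)>0.$$

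Write $z=ie^{i\phi}$, $c_j:=1-\cos j\phi$, and $s_j:=\sin j\phi-j\sin\phi$. Expansion gives

$$a\operatorname{Re}P-\operatorname{Im}P=ac_1+h\,\big[(1+a)(c_1-c_3+ac_2+s_2+as_3)-a^2c_4-as_4\big].$$

We have $0\le c_j\le j^2c_1$. The identities

$$s_2=-2c_1\sin\phi,\qquad s_3=-4\sin^3\phi,\qquad s_4=-4\sin\phi\,(1-\cos\phi\cos2\phi)$$

show that $|s_2|\le2c_1$, $|s_3|\le8c_1$, and $|s_4|\le20c_1$. The bracket is therefore at least $-(10+38a+24a^2)c_1\ge-16c_1$.

Since $16h\le a$, we obtain $\operatorname{Im}P\le a\operatorname{Re}P$ on the whole unit circle. By conjugation, $|\operatorname{Im}P|\le a\operatorname{Re}P<\cot\theta\,\operatorname{Re}P$, which is (7). □

## 5. Applications of the analysis.

**5.1. Improvements of existing results.**

**Application 1.** Let $f$ be convex and $L<2m$. By Lemmas 3.1 and 3.2(a), every accumulation point is a solution for each constant step length

$$1\le\ell<1+\frac{m-L/2}{M}.$$

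This extends Rule R of [Pat98] beyond the unit step, for mappings defined on all of $\Re^n$. When $m=M=1/\gamma$, the bound becomes the known one, $2-\gamma L/2$. Since $f\equiv0$ is admissible for every $L$, Theorem 4.1 shows that no bound in terms of $m$, $M$, and $L$ can exceed $1+m/M$.

**Application 2.** Let $f$ be convex and quadratic with Hessian $A$, and let $\Phi^t(x)=Bx$, as in a matrix splitting method. Then (2) reads

$$(B-A)(y-x^t)+\partial T(y)\ni0.$$

If $B-A$ is positive definite with asymmetry angle $\theta$, then the directions are square summable for all $\ell\in[1,\ell^*(\theta))$. For small $\theta$, Theorem 4.2 makes almost the whole interval $[1,2)$ available. By Lemma 3.3, the conclusion for the step lengths in Theorem 4.2(a) survives sufficiently small nonlinear and iteration dependent perturbations of $B$.

**Application 3.** Theorem 4.2 can also be read as a sharp phase limitation for multipliers. Earlier limitations concern a constant phase over an interval [WCH18], or a finite set of frequencies [ZCH22]. The bounds for a single frequency in [ZCH22, Thm. 5] allow a phase of at least $\pi/6$ at each point of $(0,\pi)$, so they give no obstruction for small $\theta$. Kharitenko and Scherer [KhS22] prove by linear programming duality that the multiplier test becomes exact in high dimension, and Lemma 3.5(a) is a version of their construction. Their theorem does not locate the threshold for a given family of systems. For the family (7), Theorem 4.2 gives the order of the threshold in $\varepsilon$.

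**5.2. Concluding remarks.** The unit step limit in the CA algorithm can always be raised when $f\equiv0$, and the amount depends strongly on whether the mapping is held fixed.

Four questions remain. First, the critical step lengths were found for $f\equiv0$; for $L>0$ we have only the bounds of Lemma 3.2 and Application 1. Second, the constant factors in (1) do not match, and the exact value of $\ell^*(\theta)$ is known only in the cases of Theorem 4.3. Third, the cycles of Theorems 4.1 and 4.2 use a dimension that depends on the parameters, and the limits in a fixed dimension may be larger. Fourth, the critical step length for one fixed nonlinear mapping lies between $1+m/M$ and $\ell^*(\arccos(m/M))$, but we have not determined it in general.
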